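\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amssymb,mathtools,stmaryrd,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}

\newcommand{\msf}[1]{\mathsf{#1}}
\newcommand{\LTL}{\textrm{LTL}}
\newcommand{\CTL}{\textrm{CTL}}
\newcommand{\prop}{\msf{Prop}}
\newcommand{\Sz}{\msf{Sz}}
\newcommand{\Lg}{\msf{L}}
\newcommand{\Learn}{\msf{Learn}}
\newcommand{\Ext}{\msf{Ext}}
\newcommand{\cd}{\msf{code}}
\newcommand{\Fr}{\mathcal{F}}
\newcommand{\val}[2]{\llbracket #1\rrbracket_{#2}}
\DeclareMathOperator{\lF}{\mathbf{F}}
\DeclareMathOperator{\lG}{\mathbf{G}}
\DeclareMathOperator{\lU}{\mathbf{U}}
\DeclareMathOperator{\lX}{\mathbf{X}}
\DeclareMathOperator{\lR}{\mathbf{R}}
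\DeclareMathOperator{\lW}{\mathbf{W}}
\DeclareMathOperator{\lM}{\mathbf{M}}

\title{Learning Temporal Properties with Arbitrary Operators:\\ Two Dichotomies and Their Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Specifications in Linear Temporal Logic ($\LTL$)~\cite{Pnueli} and Computation Tree Logic ($\CTL$)~\cite{CE} are difficult to write by hand, and many tools now infer them from observed behavior, see e.g.~\cite{NG}. Such a tool fixes a set of operators. It receives positive examples $\mathcal P$, negative examples $\mathcal N$ and a bound $B$, and it looks for a formula of size at most $B$ that separates $\mathcal P$ from $\mathcal N$. The designer of the tool is free to choose the operators, so one would like to know which choices make the search tractable.

Fijalkow and Lagarde~\cite{FL} proved the first hardness results, for some fragments of $\LTL$. Bordais, Neider and Roy~\cite{BNR23} showed that learning is $\msf{NP}$-complete for full $\LTL$ and $\CTL$. They conjectured that hardness survives any change to the operators as long as $\vee$ or $\lW$ remains, and they raised the question of arbitrary logical and temporal operators. They later proved that each of fourteen classical binary operators makes learning $\msf{NP}$-complete, and they classified the classical unary fragments~\cite{BNR25}. Mascle, Fijalkow and Lagarde~\cite{MFL} classified the $32$ subsets of $\{\lF,\lG,\lX,\wedge,\vee\}$ on finite words. These results treat a finite list of operators case by case, and every case turns out to be in $\msf P$ or $\msf{NP}$-complete. The general frameworks of~\cite{BN,CKZN} give upper bounds. For arbitrary Boolean connectives, Dalmau~\cite{Dalmau} and ten Cate~\cite{tenCate} classify related tasks, such as PAC learning and fitting without a size bound.

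This work treats all finite sets of operators at once. The operators may have any arity and any semantics, in linear or branching time, provided that formulae can be evaluated bottom-up in polynomial time. We say that two propositions \emph{interact} in a formula if there is an example on which relabeling either one of them alone can change the verdict. The \emph{width} of a logic is the supremum of the number of pairwise interacting propositions in its formulae. We prove three theorems.
\begin{itemize}
\item \emph{On examples of bounded size, learning is in $\msf P$ if the width is finite, and $\msf{NP}$-complete otherwise} (Theorem~\ref{thm:bounded}). The hard case is characterized by three equations, so the criterion is decidable. The conjecture of~\cite{BNR23} follows in a few lines. So do the fourteen cases of~\cite{BNR25}, with inapproximability within any constant factor.
\item \emph{On examples of any size, learning is fixed-parameter tractable in $B$ if the width is finite, and $\msf{W[1]}$-hard otherwise} (Theorem~\ref{thm:param}).
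\item \emph{On examples of any size, there is no dichotomy between $\msf P$ and $\msf{NP}$-complete, unless $\msf P=\msf{NP}$} (Theorem~\ref{thm:universal} and Corollary~\ref{cor:ladner}). This holds already for one proposition and unary operators definable in $\LTL$. We determine exactly which polynomial-time Turing degrees such operators give. They include those of graph isomorphism and of factoring. Unless $\msf P=\msf{NP}$, it is undecidable whether learning with a given set of operators is in $\msf P$.
\end{itemize}

For the first theorem, Simon's bound on sensitivity~\cite{Simon} and Ramsey's theorem produce a gadget that can replace the disjunction in the covering reductions of~\cite{BNR23,BNR25,MFL}. Its algebraic side is related to the description by Kearnes and Kiss~\cite{KK} of the finite algebras whose terms depend on boundedly many variables. For the second theorem, we show that in a logic of finite width a bounded set of propositions meets every interaction, using an argument of Nisan~\cite{Nisan}. The matching lower bound develops an idea of~\cite{BNR23}: a tight size bound forces a formula to pick one proposition from each of several groups. Parameterized hardness was known for particular classes such as juntas~\cite{AKL}. For the third theorem, formulae spell out runs of a machine, and the difficulty is to ensure that no sample can ask a harder question than the intended one. The overall picture resembles that of structurally restricted constraint satisfaction, which has a parameterized dichotomy~\cite{Grohe} but no classical one~\cite{BG}.

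\section{Learning with arbitrary operators}

\subsection{Logics: syntax and semantics}

The following definition is in the spirit of the abstract formalism of~\cite{BN}.

\begin{definition}
A \emph{logic} $\Lg$ consists of:
\begin{itemize}
\item a finite set of \emph{operators}, each with an arity;
\item a class of \emph{frames}. A frame $\Fr$ is a finite object with an explicitly listed set of points, and $2^\Fr$ denotes the set of all sets of points;
\item for each frame $\Fr$, a set $\msf{Acc}^\Fr\subseteq 2^\Fr$, and a map $o^\Fr\colon(2^\Fr)^r\to2^\Fr$ for each operator $o$ of arity $r$.
\end{itemize}
Frames can be recognized in polynomial time and, given $\Fr$, both $o^\Fr$ and membership in $\msf{Acc}^\Fr$ can be computed in polynomial time. The logic is \emph{bounded} if it has finitely many frames.
\end{definition}

\paragraph{Syntax.} Formulae over a set of propositions $\prop$ are built from $\prop$ with the operators. We write $\prop(\varphi)$ for the set of propositions occurring in $\varphi$. As in~\cite{BNR23,BNR25}, the size $\Sz(\varphi)$ is the number of distinct sub-formulae of $\varphi$.

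\paragraph{Semantics.} An \emph{example} is a pair $e=(\Fr,\nu)$ with a valuation $\nu\colon\prop\to2^\Fr$. We set
\[
\val{p}{e}:=\nu(p),\qquad \val{o(\varphi_1,\ldots,\varphi_r)}{e}:=o^\Fr(\val{\varphi_1}{e},\ldots,\val{\varphi_r}{e}).
\]
The \emph{verdict} $\varphi(e)$ is $1$ if $\val{\varphi}{e}\in\msf{Acc}^\Fr$, and $0$ otherwise.

\paragraph{Renaming.} For a map $\sigma$ between sets of propositions, $\varphi\sigma$ is obtained from $\varphi$ by replacing each $p$ with $\sigma(p)$. The map $\psi\mapsto\psi\sigma$ sends the sub-formulae of $\varphi$ onto those of $\varphi\sigma$. We have
\begin{equation}\label{eq:rename}
(\varphi\sigma)(\Fr,\nu)=\varphi(\Fr,\nu\circ\sigma)\qquad\text{and}\qquad\Sz(\varphi\sigma)\le\Sz(\varphi),
\end{equation}
and the inequality is strict unless $\sigma$ is injective on $\prop(\varphi)$.

\begin{example}
Let $O$ be a finite set of $\LTL$-formulae $\theta(x_1,\ldots,x_r)$, each seen as one operator of arity $r$. The logic $\LTL[O]$ has the ultimately periodic words $w=u\cdot v^\omega$ as examples. The frame of $w$ is the lasso with $|w|:=|u|+|v|$ points, and $\msf{Acc}$ consists of the sets containing position $0$. The logic $\CTL[O]$ has the operators $\mathbf E\theta$ and $\mathbf A\theta$ for $\theta\in O$. Its frames are unlabeled Kripke structures, and $\msf{Acc}$ consists of the sets containing all initial states. The definition also covers $\omega$-regular operators, past operators on finite words, operators defined in the $\mu$-calculus, and $\mathrm{ATL}$ with a fixed set of agents. Limiting the size of the frames gives a bounded logic.
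\end{example}

\subsection{Decision problems}

\begin{definition}
For a logic $\Lg$, the problem $\Learn(\Lg)$ is the following.
\begin{itemize}
\item Input: a non-empty finite set $\prop$, a \emph{sample} $(\mathcal P,\mathcal N)$ made of two finite sets of examples over $\prop$, and a bound $B$ in unary.
\item Output: yes iff some formula $\varphi$ over $\prop$ with $\Sz(\varphi)\le B$ is \emph{separating}, i.e. has verdict $1$ on $\mathcal P$ and verdict $0$ on $\mathcal N$.
\end{itemize}
\end{definition}

The verdict required on an example is its \emph{label}. The problem is in $\msf{NP}$, since a formula can be guessed and evaluated. It is \emph{fixed-parameter tractable} ($\msf{FPT}$) if inputs of length $N$ can be solved in time $f(B)\cdot N^{O(1)}$ for a computable $f$. We refer to~\cite{DF} for the class $\msf{W[1]}$, for which the $k$-clique problem is complete.

\subsection{The width of a logic}

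\begin{definition}
A proposition $p$ is \emph{critical} for $\varphi$ on an example $e$ if $\varphi(e')\ne\varphi(e)$ for some example $e'$ on the same frame that differs from $e$ only in the value of $p$. The formula \emph{depends} on $p$ if $p$ is critical on some example.

The \emph{interaction graph} $G(\varphi)$ has vertex set $\prop(\varphi)$. Two distinct propositions are adjacent if they are critical for $\varphi$ on a common example. The \emph{width} of $\Lg$ is the supremum of the sizes of the cliques in the graphs $G(\varphi)$, over all formulae $\varphi$.
\end{definition}

\begin{example}
All propositions of $p_1\vee\cdots\vee p_k$ are critical on $\emptyset^\omega$, so $\LTL$ has infinite width. Not every binary operator has this effect. Let $x\diamond y:=\lG\lF(x\wedge y)\wedge\lG\lF\neg x\wedge\lG\lF\neg y$, and consider $\LTL[\{\diamond,\lX,\neg\}]$. A formula containing $\diamond$ has the same truth value at all positions of a word, and using it as an argument of $\diamond$ gives an unsatisfiable formula. Hence every formula depends on at most two propositions, and the width is $2$.
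\end{example}

More generally, a coordinate is critical for a function $g\colon A_1\times\cdots\times A_k\to\{0,1\}$ at a point if changing that coordinate alone can change the value of $g$. We use two facts about this notion.

\begin{theorem}[Simon~\cite{Simon}]\label{thm:simon}
If $g\colon\{0,1\}^k\to\{0,1\}$ has at most $s$ critical coordinates at each point, then it depends on at most $s4^s$ coordinates.
\end{theorem}

\begin{lemma}\label{lem:one}
If $g\colon A_1\times\cdots\times A_k\to\{0,1\}$ has at most one critical coordinate at each point, then it depends on at most one coordinate.
\end{lemma}
\begin{proof}
Say that $g(a,y)\ne g(a',y)$ with $a,a'\in A_1$. The first coordinate is critical at both points, so changing one coordinate of $y$ alters neither value. By induction, $g(a,\cdot)$ and $g(a',\cdot)$ are two different constants. Thus the first coordinate is critical everywhere, and no other coordinate is critical anywhere.
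\end{proof}

\section{Learning from bounded examples is in $\msf P$ or $\msf{NP}$-complete}

We first define the gadget that accounts for all hard cases. A $k$-ary \emph{polynomial} of a frame $\Fr$ is a map $(2^\Fr)^k\to2^\Fr$ obtained from a formula by fixing the values of all but $k$ propositions.

\begin{definition}
A \emph{latch} consists of a frame $\Fr$, a binary polynomial $\gamma$, a unary polynomial $\delta$, and $a,b,y_0,y_1\in2^\Fr$ such that
\[
\gamma(a,y_0)=a,\qquad\gamma(a,y_1)=b,\qquad\gamma(b,y_0)=b,
\]
and exactly one of $\delta(a)$ and $\delta(b)$ is in $\msf{Acc}^\Fr$.
\end{definition}

\begin{theorem}\label{thm:bounded}
For a bounded logic $\Lg$, the following are equivalent:
\begin{enumerate}
\item $\Lg$ has infinite width;
\item formulae of $\Lg$ can depend on arbitrarily many propositions;
\item $\Lg$ has a latch.
\end{enumerate}
If they hold, then $\Learn(\Lg)$ is $\msf{NP}$-complete. Otherwise it is in $\msf P$. Which case holds is decidable from the tables of the operators and of $\msf{Acc}$.
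\end{theorem}

\subsection{The easy direction}

A latch says nothing about $\gamma(b,y_1)$, so it imitates a disjunction only when at most one disjunct is true. We therefore reduce from the following form of set cover, which Arora, Babai, Stern and Sweedyk derive from~\cite{BGLR}.

\begin{theorem}[\cite{ABSS}]\label{thm:abss}
Fix $\rho\ge1$. Given subsets $S_1,\ldots,S_m$ of a finite set $U$ and $1\le k\le m$, it is $\msf{NP}$-hard to distinguish the case where $k$ of the subsets partition $U$ from the case where every cover of $U$ uses more than $\rho k$ of them.
\end{theorem}

\begin{lemma}\label{lem:latch-hard}
A logic with a latch, bounded or not, has infinite width. Furthermore, for every $\rho\ge1$, it is $\msf{NP}$-hard to distinguish inputs with a separating formula of size at most $B$ from inputs with none of size at most $\rho B$.
\end{lemma}
\begin{proof}
Write $\gamma$ and $\delta$ as formulae with disjoint sets of fixed propositions, and let
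\[
\Lambda(p_1,\ldots,p_k):=\delta\bigl(\gamma(\cdots\gamma(\gamma(x,p_1),p_2)\cdots,p_k)\bigr).
\]
Its size is at most $ck$ for a constant $c$. All examples in this proof are on the frame of the latch, give $x$ the value $a$, and give the fixed propositions their fixed values. If all $p_i$ have value $y_0$, then $\Lambda$ has value $\delta(a)$. If exactly one of them is switched to $y_1$, it has value $\delta(b)$. So all $p_i$ are critical on a common example, and the width is infinite.

Take an instance of Theorem~\ref{thm:abss} with gap $\rho c$, and introduce a proposition $p_i$ for each $S_i$. In the example $e_*$, all $p_i$ have value $y_0$. In the example $e_u$, for $u\in U$, the proposition $p_i$ has value $y_1$ if $u\in S_i$ and $y_0$ otherwise. We make $e_*$ positive iff $\delta(a)\in\msf{Acc}^\Fr$, give every $e_u$ the opposite label, and set $B:=ck$.

If $S_{i_1},\ldots,S_{i_k}$ partition $U$, then $\Lambda(p_{i_1},\ldots,p_{i_k})$ is separating. Conversely, a separating formula contains, for each $u$, a proposition on which $e_u$ and $e_*$ differ. So the $p_i$ occurring in it form a cover. If its size is at most $\rho B$, this cover has at most $\rho ck$ sets.
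\end{proof}

\subsection{The hard direction}

\begin{lemma}\label{lem:find-latch}
If formulae of a bounded logic can depend on arbitrarily many propositions, then the logic has a latch.
\end{lemma}
\begin{proof}
As there are finitely many frames, the assumption holds already for the examples on one frame $\Fr$. We only use this frame.

Call a formula \emph{read-once} if no proposition labels two leaves of its syntax tree. Every formula is of the form $\varphi\sigma$ with $\varphi$ read-once. If $\varphi\sigma$ depends on $p$, then $\varphi$ depends on some element of $\sigma^{-1}(p)$, as we see by changing these elements one at a time. So read-once formulae depend on arbitrarily many propositions. A verdict on $\Fr$ is a Boolean function with a fixed number of input bits per proposition. By Theorem~\ref{thm:simon}, read-once formulae can therefore have arbitrarily many critical propositions on a single example.

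Let $r\ge2$ bound the arities, let $m$ be large, and take a read-once $\varphi$ with at least $r^m$ critical propositions on an example $e$. Walk down from the root, always moving to a child with the most critical leaves. Each move divides their number by at most $r$, and the walk ends with one critical leaf. So at least $m$ nodes of the walk have a critical leaf below a child that was not chosen. List $m$ such sub-formulae as $\theta_1,\ldots,\theta_m$, from the bottom up. For $i<m$, choose a critical $p_i$ that occurs in $\theta_{i+1}$ and not in $\theta_i$. Choose also an example $e_i$ that differs from $e$ only on $p_i$, with $\varphi(e_i)\ne\varphi(e)$.

Color each pair $i<j$ with $(\val{\theta_i}{e},\val{\theta_j}{e},\val{\theta_j}{e_i})$. The number of colors depends only on $\Fr$. For $m$ large enough, Ramsey's theorem gives $i<j<k$ whose three pairs have the same color. Thus, for some $a$ and $b$,
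\[
\val{\theta_j}{e}=\val{\theta_k}{e}=a,\qquad\val{\theta_j}{e_i}=\val{\theta_k}{e_i}=\val{\theta_k}{e_j}=b.
\]
Obtain $\gamma(x,y)$ from $\theta_k$ by replacing $\theta_j$ with $x$ and $p_j$ with $y$. Obtain $\delta(x)$ from $\varphi$ by replacing $\theta_k$ with $x$. In both, fix the remaining propositions as in $e$. Let $y_0$ and $y_1$ be the values of $p_j$ in $e$ and in $e_j$.

The only occurrence of $p_i$ is inside $\theta_j$. The only occurrence of $p_j$ is inside $\theta_k$ and outside $\theta_j$. Hence evaluating $\theta_k$ on $e$, $e_j$ and $e_i$ gives the three equations of a latch. Finally, $\delta(a)=\val{\varphi}{e}$ and $\delta(b)=\val{\varphi}{e_j}$, and exactly one of these is in $\msf{Acc}^\Fr$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounded}}

\begin{proof}
Item 1 implies item 2 by definition. Lemmas~\ref{lem:find-latch} and~\ref{lem:latch-hard} give the other implications and the $\msf{NP}$-hardness.

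Assume that every formula depends on at most $d\ge1$ propositions. Renaming propositions on which a formula does not depend changes no verdict. So if a separating formula exists, there is one over a set $Y$ of at most $d$ propositions. There are boundedly many examples over $Y$. Hence there is a constant $B_0$ such that every formula over $Y$ has the same verdicts as one of size at most $B_0$. It suffices to try the polynomially many formulae of size at most $\min(B,B_0)$.

The unary and binary polynomials of a frame form finite sets. They are computed by closing the projections and the constants under the operators. Therefore item 3 is decidable.
\end{proof}

\subsection{Discussion}

On the size-1 words $\alpha^\omega$, a linear-time operator of arity $r$ acts as a Boolean function of $r$ arguments. For instance, $\lW$ acts as $\vee$, and $\lM$ acts as $\wedge$. The next corollary thus proves the conjecture of~\cite{BNR23}.

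\begin{corollary}
If some operator in $O$ acts on size-1 words as a function that depends on at least two arguments, then $\Learn(\LTL[O])$ and $\Learn(\CTL[O])$ are $\msf{NP}$-complete, already on examples with one point. Otherwise, both are in $\msf P$ on such examples.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:one}, the function has two critical coordinates at some point. Fixing the others gives a binary polynomial $f$ and bits $a,y_0$ with $f(\neg a,y_0)=f(a,\neg y_0)\ne f(a,y_0)$. Put $b:=\neg a$ and $y_1:=\neg y_0$, and let $\delta$ be the identity. If $f(a,y_0)=a$, then $\gamma:=f$ gives a latch. If not, then $f(\cdot,y_0)$ is the negation, so $\gamma:=\neg f$ is a polynomial and gives a latch. When no such operator exists, every formula depends on at most one proposition.
\end{proof}

The hardness proof does not use that the operators are definable in $\LTL$, so it applies to arbitrary functions of infinite sequences of truth values. It covers twelve of the fourteen operators of~\cite{BNR25}. For $\lU$, take the lasso with $|u|=|v|=1$, with $\gamma(x,y):=y\lU x$, $a:=\{1\}$, $b:=\{0,1\}$, $y_0:=\emptyset$, $y_1:=\{0\}$ and $\delta$ the identity. For $\lR$, complement these four sets.

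\section{Learning is $\msf{FPT}$ or $\msf{W[1]}$-hard}

We now remove the bound on the examples and prove the following.

\begin{theorem}\label{thm:param}
Let $\Lg$ be any logic. If $\Lg$ has finite width, then $\Learn(\Lg)$ can be solved in time $2^{O(B\log B)}\cdot N^{O(1)}$. If $\Lg$ has infinite width, then $\Learn(\Lg)$, parameterized by $B$, is $\msf{W[1]}$-hard.
\end{theorem}

Infinite width no longer implies a latch, because larger cliques may need larger frames. They may also need very large formulae. So the argument of the previous section does not apply.

\subsection{Finite width}

The algorithm rests on the lemma below.

\begin{lemma}\label{lem:cover}
If $\Lg$ has finite width, then there is a constant $d$ such that every graph $G(\varphi)$ has a vertex cover of size at most $d$.
\end{lemma}

The idea is to fold a large matching into a large clique by identifying propositions. To see that the edges survive, we first show that each verdict is determined by few propositions. A \emph{certificate} for $\varphi$ on $(\Fr,\nu)$ is a set $U\subseteq\prop(\varphi)$ such that $\varphi(\Fr,\nu')=\varphi(\Fr,\nu)$ whenever $\nu'$ agrees with $\nu$ on $U$.

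\begin{lemma}\label{lem:certificate}
If $\Lg$ has finite width $s$, then every formula has a certificate of size at most $s4^s$ on every example.
\end{lemma}
\begin{proof}
We use the block argument of~\cite{Nisan}. Fix $\varphi$ and $(\Fr,\nu)$. Call $D\subseteq\prop(\varphi)$ a \emph{block} if some valuation $\nu_D$ that agrees with $\nu$ outside $D$ gives the other verdict. Take a maximal family of pairwise disjoint inclusion-minimal blocks, and let $U$ be its union. Then $U$ is a certificate. Otherwise $\prop(\varphi)\setminus U$ would be a block and would contain a minimal one.

For $z\in\{0,1\}^U$, modify $\nu$ by giving each $p$ with $z_p=1$ the value $\nu_D(p)$, where $D$ is the block of the family containing $p$. Let $g(z)$ be the resulting verdict. The propositions that are critical on one example form a clique, so $g$ has at most $s$ critical coordinates at each point. By minimality of $D$, each $p\in D$ is critical for $g$ at the indicator vector of $D$. So $g$ depends on all its coordinates, and $|U|\le s4^s$ by Theorem~\ref{thm:simon}.
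\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $s\ge1$ be the width, $c:=s4^s$ and $m:=\binom{s+1}{2}$. The endpoints of a maximal matching form a vertex cover. So it suffices to show that no $G(\varphi)$ has a matching with $(6c+1)m$ edges.

Assume that one does. For each edge $f=\{p,q\}$ of the matching, fix an example $e_f$ on which $p$ and $q$ are critical. Fix also examples $e_f^p$ and $e_f^q$ with the other verdict that differ from $e_f$ only on $p$ and only on $q$, respectively. Let $U_f$ be the union of certificates of size at most $c$ for these three examples.

Draw an arc from $f$ to every other edge of the matching that meets $U_f$. Out-degrees are at most $3c$. So every non-empty subgraph of the underlying undirected graph has a vertex of degree at most $6c$, and this graph is $(6c+1)$-colorable. We obtain a set $M$ of $m$ edges of the matching such that $f'\cap U_f=\emptyset$ for all distinct $f,f'\in M$.

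Take fresh propositions $z_0,\ldots,z_s$. Let $\sigma$ map the edges of $M$ bijectively onto the pairs $\{z_i,z_j\}$, and let it fix all other propositions. Consider $f=\{p,q\}\in M$, with $\sigma(p)=z_i$ and $\sigma(q)=z_j$. By the choice of $M$, the map $\sigma$ is injective on $U_f\cup f$. So there is a valuation $\mu$, on the frame of $e_f$, such that $\mu\circ\sigma$ agrees with $e_f$ on $U_f\cup f$. By changing only $\mu(z_i)$, we can make it agree there with $e^p_f$. By changing only $\mu(z_j)$, we can make it agree there with $e^q_f$. As $U_f$ is a certificate on all three examples, \eqref{eq:rename} shows that $z_i$ and $z_j$ are both critical for $\varphi\sigma$ under $\mu$. Thus $z_0,\ldots,z_s$ form a clique of size $s+1$ in $G(\varphi\sigma)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:fpt}
If $\Lg$ has finite width, then $\Learn(\Lg)$ can be solved in time $2^{O(B\log B)}\cdot N^{d+O(1)}$, with $d$ as in Lemma~\ref{lem:cover}.
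\end{lemma}
\begin{proof}
Let $X:=\{x_1,\ldots,x_B\}$. By~\eqref{eq:rename}, the formulae over $\prop$ of size at most $B$ are exactly the $\theta\sigma$, where $\theta$ is a formula over $X$ of size at most $B$ and $\sigma\colon X\to\prop$. We enumerate the $2^{O(B\log B)}$ formulae $\theta$, all $C\subseteq X$ with $|C|\le d$, and all possible restrictions of $\sigma$ to $C$.

For an example $e$ of the sample, view $(\theta\sigma)(e)$ as a function $g_e$ of $(\sigma(x))_{x\in X\setminus C}$. Suppose that $C$ is a vertex cover of $G(\theta)$. Then no two coordinates are critical for $g_e$ at the same point, so $g_e$ depends on at most one coordinate by Lemma~\ref{lem:one}. We evaluate $g_e$ at one point and at all points that differ from it in one coordinate. This reveals $g_e$ completely. Hence the requirement that $e$ gets its label is trivially true, trivially false, or of the form $\sigma(x)\in A$ for a known $x$ and $A\subseteq\prop$. We solve all requirements by intersecting these sets for each $x$.

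We run this procedure for every $C$, whether or not it is a vertex cover, and we accept only after checking the resulting formula on the sample. So no wrong answer is accepted. If some $\theta\sigma$ is separating, the procedure succeeds for a vertex cover $C$ of $G(\theta)$ and the restriction of $\sigma$ to $C$.
\end{proof}

\subsection{Infinite width}

We reduce from the $k$-clique problem. Let $(V,E)$ be a simple graph with $E\ne\emptyset$, and let $k\ge2$. We begin with a computation that depends only on $k$.

By enumerating formulae and examples, we find a formula $\varphi$ and a clique of size $k+\binom k2$ in $G(\varphi)$, with witnesses for its edges. The search halts because the width is infinite. Name the vertices of the clique $x_i$ for $1\le i\le k$, and $y_{ij}$ for $1\le i<j\le k$. An \emph{incidence} is a triple $\iota=(h,i,j)$ with $i<j$ and $h\in\{i,j\}$. For each incidence we have three examples $e_\iota,e'_\iota,e''_\iota$ over $X:=\prop(\varphi)$, on a common frame, such that:
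\begin{itemize}
\item $e'_\iota$ differs from $e_\iota$ only on $x_h$, and $e''_\iota$ differs from $e_\iota$ only on $y_{ij}$;
\item $\varphi(e'_\iota)=\varphi(e''_\iota)\ne\varphi(e_\iota)$.
\end{itemize}
Let $\mathcal S_0$ be the sample of all these examples, labeled by $\varphi$. By exhaustive search, we find a smallest formula $\varphi^*$ over $X$ that separates $\mathcal S_0$.

\begin{definition}\label{def:clique}
Let $D(x_i):=V$, let $D(y_{ij})$ be the set of maps $t\colon\{i,j\}\to V$ with $\{t(i),t(j)\}\in E$, and let $D(z)$ be a singleton for every other $z\in X$. We set
\[
\prop:=\{(z,t)\mid z\in X,\ t\in D(z)\},\qquad\pi(z,t):=z,\qquad B:=\Sz(\varphi^*).
\]
The \emph{lift} of an example $(\Fr,\nu)$ over $X$ is $(\Fr,\nu\circ\pi)$. The sample consists of:
\begin{itemize}
\item the lifts of the examples of $\mathcal S_0$, with the same labels;
\item for each incidence $\iota=(h,i,j)$ and each $v\in V$, an example $e_{\iota,v}$ with the label opposite to that of $e_\iota$. It is the lift of $e_\iota$ with two changes: $(x_h,v)$ gets the value that $x_h$ has in $e'_\iota$, and every $(y_{ij},t)$ with $t(h)\ne v$ gets the value that $y_{ij}$ has in $e''_\iota$.
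\end{itemize}
\end{definition}

\begin{lemma}\label{lem:clique}
This input is a positive instance of $\Learn(\Lg)$ iff $(V,E)$ has a clique of size $k$.
\end{lemma}
\begin{proof}
A \emph{selection} $\chi$ picks $\chi(z)\in D(z)$ for each $z\in X$. It defines the renaming $\sigma_\chi(z):=(z,\chi(z))$. Call $\chi$ \emph{consistent} if $\chi(x_h)=\chi(y_{ij})(h)$ for all incidences. A consistent selection exists iff there is a clique of size $k$. Composing the valuation of a lift with $\sigma_\chi$ gives back the original example. Composing the valuation of $e_{\iota,v}$ with $\sigma_\chi$ gives $e_\iota$, except that $x_h$ is changed if $\chi(x_h)=v$, and $y_{ij}$ is changed if $\chi(y_{ij})(h)\ne v$.

If $\chi$ is consistent, then exactly one of the two changes occurs, and we get $e'_\iota$ or $e''_\iota$. By~\eqref{eq:rename}, the formula $\varphi^*\sigma_\chi$ is separating and has size at most $B$.

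Conversely, let $\psi$ be separating with $\Sz(\psi)\le B$. Because of the lifts, $\psi\pi$ separates $\mathcal S_0$. So $\Sz(\psi\pi)\ge B\ge\Sz(\psi)$, which forces $\pi$ to be injective on $\prop(\psi)$. Therefore $\psi=(\psi\pi)\sigma_\chi$ for some selection $\chi$. Take an incidence $\iota=(h,i,j)$ and let $v:=\chi(y_{ij})(h)$. If $\chi(x_h)\ne v$, then neither change occurs, and $\psi(e_{\iota,v})=(\psi\pi)(e_\iota)$ is the wrong verdict. Hence $\chi$ is consistent.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:param}}

\begin{proof}
The first claim is Lemma~\ref{lem:fpt}. In Definition~\ref{def:clique}, the bound $B$ is a computable function of $k$, and the input is built in time $f(k)\cdot|V|^{O(1)}$ for a computable $f$. So Lemma~\ref{lem:clique} gives the second claim.
\end{proof}

\subsection{Discussion}

The theorem already yields an explicit operator whose learning problem is unlikely to be in $\msf P$ or to be $\msf{NP}$-complete:
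\[
x\rhd y:=x\wedge y\wedge\lX\bigl(\neg x\lU(x\wedge\neg y)\bigr)\wedge\lF\lG(\neg x\wedge y).
\]

\begin{proposition}
$\Learn(\LTL[\{\rhd\}])$ is $\msf{W[1]}$-hard and can be solved in time $N^{O(\log N)}$. Under the exponential time hypothesis, it is therefore neither in $\msf P$ nor $\msf{NP}$-hard.
\end{proposition}
\begin{proof}
Let $\varphi_0:=p_0$ and $\varphi_i:=\varphi_{i-1}\rhd p_i$. Let $p_0$ hold at the positions below $2^k$. For $1\le i\le k$, let $p_i$ hold at the multiples of $2^i$ and at all positions from $2^k$ on. Then $\varphi_i$ holds exactly at the multiples of $2^i$ below $2^k$. So $\varphi_k$ accepts this word, and it rejects as soon as one $p_i$ is made false everywhere. The width is infinite.

Suppose that $\varphi\rhd\psi$ holds somewhere on $u\cdot v^\omega$. Then $\psi$ holds at almost all positions. The formula $\varphi$ holds at finitely many, hence only inside $u$. So a formula with main operator $\rhd$ never holds infinitely often, and $\psi$ must be a proposition. Moreover, after a position satisfying $\varphi\rhd\psi$, the next position satisfying $\varphi$ exists and violates $\varphi\rhd\psi$. So $\rhd$ keeps at most half of the positions of $\varphi$. It follows that a formula accepting a word $w$ is a renaming of some $\varphi_k$ with $2^k\le|w|$. If $\mathcal P\ne\emptyset$, this leaves $N^{O(\log N)}$ candidates. If $\mathcal P=\emptyset$, it suffices to try the formulae of size at most $\min(B,2)$, because $p\rhd p$ is unsatisfiable.

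The exponential time hypothesis implies $\msf{FPT}\ne\msf{W[1]}$~\cite{DF}, and it excludes quasi-polynomial algorithms for $\msf{NP}$-hard problems.
\end{proof}

\section{$\LTL$ learning can be $\msf{NP}$-intermediate}

For $R\subseteq\{0,1\}^*$, the \emph{extension problem} of $R$ is
\[
\Ext(R):=\{(u,1^m)\mid u\text{ is a prefix of some }z\in R\text{ with }|z|=m\}.
\]
For $R\in\msf P$, these are the problems that ask whether a partial solution of an $\msf{NP}$ search problem can be completed. We show that, up to polynomial-time Turing reductions, they are exactly the learning problems for unary operators.

\begin{theorem}\label{thm:universal}\leavevmode
\begin{enumerate}
\item Given a machine with a polynomial time bound for a language $R$, one can construct a finite set $O_R$ of unary operators, each defined by an $\LTL$-formula, such that:
\begin{itemize}
\item $\Ext(R)$ many-one reduces in polynomial time to $\Learn(\LTL[O_R])$ with one proposition;
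\item $\Learn(\LTL[O_R])$ can be solved in polynomial time with an oracle for $\Ext(R)$.
\end{itemize}
\item If all operators of a logic $\Lg$ are unary, then $\Learn(\Lg)$ is polynomial-time Turing equivalent to $\Ext(R)$ for some $R\in\msf P$.
\end{enumerate}
\end{theorem}

A unary operator maps the sequence of truth values of its argument to another such sequence. We let each operator perform one step of a machine that guesses $z$ and checks that $z\in R$. The upper bound meets two obstacles. First, a sample may contain arbitrary words, not only encodings of configurations. Second, by using suffixes of a word as examples, a sample can prescribe any set of bits of an intermediate configuration. Such a question may be $\msf{NP}$-hard even if $\Ext(R)$ is trivial. We therefore give the machine a way to forge an answer whenever at least one bit is left unprescribed.

\subsection{The machine}

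A \emph{queue machine} has a finite set of states $Q$ and a disjoint finite alphabet $\Sigma$ containing $\#$. Its transitions are tuples $\tau=(q,a,b,q')\in Q\times\Sigma\times\Sigma\times Q$, with $a=\#$ iff $b=\#$. A \emph{configuration} is a state followed by a \emph{queue}, which is a word over $\Sigma$ with exactly one $\#$. The transition $\tau$ applies to the configurations $c=qau$ and yields $\tau(c):=q'ub$.

The length $n$ of the queue never changes, and $\#$ is read and written every $n$ steps. A \emph{round} consists of $n$ steps that end with reading $\#$. It takes a configuration $qz\#$ to a configuration $q'z'\#$, rewriting the $m=n-1$ \emph{cells} of $z$ from left to right.

\paragraph{The verifier.} Replacing $R$ by $\{z0^{|z|^c-|z|}\mid z\in R\}$, for a constant $c\ge1$, changes $\Ext(R)$ only up to polynomial-time reductions. So we may assume that $R$ is decided in polynomial time by a Turing machine that stays on the cells of its input. There is then a deterministic queue machine, with alphabet $\Sigma_V\cup\{\#\}$, where $0,1\in\Sigma_V$, and with states $\msf{init}$ and $\msf{acc}$ among others, such that for all $z\in\{0,1\}^m$:
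\begin{itemize}
\item the run from $\msf{init}\,z\#$ is infinite, and $z$ can be read off each of its configurations;
\item this run is in state $\msf{acc}$ at time $t$ iff $z\in R$ and $t\ge T(m)$.
\end{itemize}
Here $T$ is polynomially bounded and computable in time polynomial in $m$. The construction is the usual simulation by sweeps. One track keeps $z$ unchanged. On a second track, each step of the Turing machine takes a fixed number of rounds, and a left move is simulated by shifting the track cyclically to the right. A third track runs a clock that ignores $z$, and the result is announced when the clock expires.

\paragraph{Phases.} A \emph{phase} is given by disjoint sets of old and new letters, a set of allowed replacements $a\to b$ with $a$ old and $b$ new, and a set of exit states. It has two states of its own, $s$ and $s'$, and the following transitions:
\begin{itemize}
\item $(s,a,a,s)$ for $a$ new, and $(s',a,a,s')$ for $a$ old;
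\item $(s,a,b,s')$ for each allowed replacement $a\to b$;
\item $(s',\#,\#,s)$, and $(s,\#,\#,q)$ for each exit state $q$.
\end{itemize}
A round started in $s$ can be completed only if the cells hold new letters followed by old letters. It replaces the first old letter, or exits if there is none.

\begin{definition}
Let $\Delta$ be a set of $|\Sigma_V|+2$ fresh letters. The machine $\mathcal M$ consists of the verifier, a state $\msf{idle}$ with transitions $(\msf{idle},a,a,\msf{idle})$ for $a\in\Delta\cup\{\#\}$, and three phases:
\begin{center}
\begin{tabular}{lllll}
state $s$ & old & new & replacements & exits\\\hline
$\msf{guess}$ & $\Box$ & $\bar0,\bar1$ & all & $\msf{wait},\msf{forge}$\\
$\msf{wait}$ & $\bar0,\bar1$ & $0,1$ & $\bar0\to0,\ \bar1\to1$ & $\msf{init}$\\
$\msf{forge}$ & $\bar0,\bar1$ & $\Delta$ & all & $\msf{idle}$
\end{tabular}
\end{center}
For a binary word $u$ with $|u|\le m$, let $c_{u,m}:=\msf{guess}\;\bar u\,\Box^{m-|u|}\#$ and $t_0:=(m+1)(2m-|u|+2)$.
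\end{definition}

The machine has a choice at no more than one step of each complete or partial round. Waiting takes exactly as long as forging. The configurations reachable from $c_{u,m}$ in $t_0$ steps are the $\msf{init}\,z\#$ with $z\in u\{0,1\}^{m-|u|}$, and the $\msf{idle}\,z\#$ with $z\in\Delta^m$.

\subsection{The operators}

Let $\Gamma:=Q\cup\Sigma$ be the set of states and letters of $\mathcal M$, and let $K:=|\Gamma|+4$. The $i$-th element of $\Gamma$ has the codeword
\[
110\;0^{i-1}\,1\,0^{|\Gamma|-i}\;0\ \in\{0,1\}^K.
\]
We write $\cd(\alpha)$ for the concatenation of the codewords of a word $\alpha$ over $\Gamma$. An infinite binary word is \emph{coded} if it is of the form $\cd(\alpha)$. In a coded word, the factor $11$ occurs exactly at the beginnings of codewords. So the coded suffixes of any word start at positions that are congruent modulo $K$. In a word with a coded suffix, the ones have density $3/K$.

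\begin{definition}
For $g\colon\Gamma^\omega\to\{0,1\}^K$, the unary operator $T_g$ maps a sequence of truth values $w\in\{0,1\}^\omega$ to the sequence given by
\[
T_g(w)[i]:=\begin{cases}g(\alpha)[K-r]&\text{if }w[i+r:]=\cd(\alpha)\text{ for some }1\le r\le K,\\0&\text{otherwise.}\end{cases}
\]
Positions are numbered from $0$, and $w[i:]$ is the suffix starting at position $i$.
\end{definition}

It is easier to reason about an in-place version. If $\cd(\alpha)$ is the longest coded suffix of $w$ and starts at position $j$, let
\[
\hat T_g(w):=0^j\,g(\alpha)\,g(\alpha[1:])\,g(\alpha[2:])\cdots.
\]
If $w$ has no coded suffix, let $\hat T_g(w):=0^\omega$. Then $T_g(w)=\hat T_g(w)[K:]$. Since $T_g(w)[i]$ depends only on $w[i:]$, the map $T_g$ commutes with taking suffixes. By induction,
\begin{equation}\label{eq:inplace}
T_{g_t}\cdots T_{g_1}(w)=\bigl(\hat T_{g_t}\cdots\hat T_{g_1}(w)\bigr)[tK:].
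\end{equation}

For a transition $\tau$, call $\alpha\in\Gamma^\omega$ \emph{$\tau$-ready} if $\alpha=v\,d_1d_2\cdots$, where $v\in\Sigma^*$ contains at most one $\#$ and each $d_i$ is a configuration to which $\tau$ applies. Suffixes of $\tau$-ready words are $\tau$-ready.

\begin{definition}
The set $O_R$ consists of the operators $T_g$ below. In all cases not listed, $g(\alpha):=0^K$.
\begin{itemize}
\item $\msf{Step}_\tau$, for each transition $\tau=(q,a,b,q')$ of $\mathcal M$. For a $\tau$-ready word $\alpha$, we let $g(\alpha)$ be $\cd(q')$ if $\alpha[0]\in Q$, $\cd(b)$ if $\alpha[1]\in Q$, and $\cd(\alpha[1])$ otherwise.
\item $\msf{Emit}_h$, for each map $h\colon\Gamma\to\{0,1\}^K$, extended to words by concatenation. We let $g(\alpha):=h(\alpha[0])$ if $\msf{idle}$ occurs infinitely often in $\alpha$ and $h(\alpha)$ has no coded suffix.
\item $\msf{Done}$. We let $g(\alpha):=\cd(\#)$ if $\msf{acc}$ occurs infinitely often in $\alpha$.
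\end{itemize}
\end{definition}

A word is coded iff it starts with $11$ and every factor $11$ begins a codeword that is followed by $11$. This condition is first-order definable, and so are the conditions on $\alpha$ above. Hence each language $\{w\mid T_g(w)[0]=1\}$ is first-order definable. By Kamp's theorem in its future-only form~\cite{GPSS}, one can compute an $\LTL$-formula that defines it. So all operators of $O_R$ are defined by $\LTL$-formulae.

The in-place version of $\msf{Step}_\tau$ finds the longest suffix of its input that is the code of a $\tau$-ready word $v\,d_1d_2\cdots$. If there is none, it outputs $0^\omega$. If that suffix starts at position $j$, it outputs
\begin{equation}\label{eq:step}
0^j\,\cd\bigl(v'\,\tau(d_1)\,\tau(d_2)\cdots\bigr),\qquad\text{where $v'$ is $vb$ without its first letter.}
\end{equation}
An output of $\msf{Emit}_h$ has no coded suffix. The only possible coded suffix of an output of $\msf{Done}$ is $\cd(\#)^\omega$. Every operator maps such words, and also $0^\omega$, to $0^\omega$. Therefore, read from the inside out, \emph{a satisfiable formula consists of a proposition, a sequence of steps, and at most one final $\msf{Emit}_h$ or $\msf{Done}$.} Its size is its number of operators plus one.

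\subsection{The easy direction}

\begin{lemma}\label{lem:ext-to-learn}
$\Ext(R)$ many-one reduces in polynomial time to $\Learn(\LTL[O_R])$ with one proposition.
\end{lemma}
\begin{proof}
Consider $(u,1^m)$, where we may assume $|u|\le m$, and let $w:=\cd(c_{u,m})^\omega$. The examples are the words $w[i:]$ for $0\le i<(m+2)K$. The label of $w[i:]$ is the bit at position $i$ of $\cd(\#)^\omega$. We set $B:=t_0+T(m)+2$. By periodicity, a formula is separating iff its sequence of truth values on $w$ is $\cd(\#)^\omega$.

If $(u,1^m)\in\Ext(R)$, then some run of length $t_0+T(m)$ leads from $c_{u,m}$ to $\msf{acc}$. By~\eqref{eq:inplace} and~\eqref{eq:step}, its steps followed by $\msf{Done}$ form a separating formula of size $B$.

Conversely, steps alone produce $0^\omega$ or the code of a word containing states, and an output of $\msf{Emit}_h$ is not coded. So a separating formula ends with $\msf{Done}$, and its steps form a run from $c_{u,m}$ to $\msf{acc}$. This run passes through $\msf{init}\,z\#$ for some $z\in R$ of length $m$ with prefix $u$.
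\end{proof}

\subsection{The hard direction}

\begin{lemma}\label{lem:learn-to-ext}
$\Learn(\LTL[O_R])$ can be solved in polynomial time with an oracle for $\Ext(R)$.
\end{lemma}

The proof has two stages. We show that after a few rounds all examples that have not been erased carry the same configuration. The sample then prescribes some bits of a single finite word, and we show how to decide whether these bits can be produced.

\subsubsection{Synchronizing the examples}

\begin{lemma}\label{lem:sync}
Let $w\in\{0,1\}^\omega$, and let $w_i$ be the result of applying $\msf{Step}_{\tau_1},\ldots,\msf{Step}_{\tau_i}$ to $w$ in place. Assume that $t\ge1$ and $w_t\ne0^\omega$.
\begin{enumerate}
\item The word $w$ has a suffix $\cd(d_1d_2\cdots)$ such that each $d_k$ is a configuration from which $\tau_1\cdots\tau_t$ is a run.
\item Let $\tau_1\cdots\tau_t$ be a run from any configuration $c_0$ to a configuration $c_t$, with queue length $n$, and let $t>4n$. Then $w_t=0^j\,\cd(v\,c_t^\omega)$ for some $j$ and some suffix $v$ of the queue of $c_t$.
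\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:step}, for $1\le i\le t$ the word $w_i$ consists of zeros, then the code of some $v_i\in\Sigma^*$, then the codes of infinitely many configurations. No coded suffix starts among the zeros. By induction, each of these configurations results from running $\tau_1\cdots\tau_i$ on a configuration coded at the same positions of $w$. This proves item 1.

For item 2, let $c_i$ be the configuration of the run after $i$ steps. We claim that $c_0$ is the only configuration from which $\tau_1\cdots\tau_{2n}$ is a run. Indeed, $\tau_1$ determines the state. These transitions read $\#$ twice, and the distance between the two readings determines the length $n$ of the queue. The first $n$ letters read then determine the queue.

So for $i\ge2n$, all configurations in $w_i$ equal $c_i$, and the remaining steps of the run erase none of them. Each of these steps cuts $v_i$ down to its longest suffix with at most one $\#$, appends the letter written, and drops the first letter. Hence, from time $2n$ on, $|v_i|$ does not increase, and the last $\min(|v_i|,i-2n)$ letters of $v_i$ are the last letters written by the run.

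Choose $i$ with $3n<i\le4n$ such that step $i$ writes $\#$. Step $i-n$ writes $\#$ too. If $|v_i|>n$, then the last $n+1$ letters of $v_i$ contain $\#$ twice. In either case we get $|v_{i+1}|\le n$. So $v_t$ has length at most $n$ and consists of the last letters written. The queue of $c_t$ consists of the last $n$ letters written, so $v_t$ is a suffix of it.
\end{proof}

\subsubsection{Matching a partial pattern}

\begin{definition}
Let $c$ be a configuration with queue length $n$, and let $t\ge1$. The \emph{$t$-patterns} of $c$ are the following binary words of length $(n+1)K$:
\begin{itemize}
\item[(A)] $\cd(c')$, where $c'$ is reachable from $c$ in exactly $t$ steps;
\item[(B)] $h(c')$, where $h\colon\Gamma\to\{0,1\}^K$, the configuration $c'$ has state $\msf{idle}$ and is reachable from $c$ in exactly $t-1$ steps, and $h(c')^\omega$ has no coded suffix;
\item[(C)] $\cd(\#)^{n+1}$, provided that $\msf{acc}$ is reachable from $c$ in exactly $t-1$ steps.
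\end{itemize}
\end{definition}

\begin{lemma}\label{lem:pattern}
Let $c$ be a configuration with queue length $n$ that is reached at the end of a complete round. Let $t\ge1$, and let $\beta$ be a partial map from $\{0,\ldots,(n+1)K-1\}$ to $\{0,1\}$. With an oracle for $\Ext(R)$, one can decide in time polynomial in $n+t$ whether some $t$-pattern of $c$ extends $\beta$.
\end{lemma}
\begin{proof}
Let $m:=n-1$. If the state of $c$ is neither $\msf{guess}$ nor $\msf{forge}$, then the machine is deterministic from $c$ on, and we can list all $t$-patterns. Otherwise, since a round has just been completed, either $c=\msf{forge}\,z\#$ with $z\in\Delta^*\{\bar0,\bar1\}^*$, or $c=c_{u,m}$ for some $u$.

Call \emph{box} a set $A_0A_1\cdots A_n$ with all $A_i\subseteq\Gamma$. Once we fix which exit of the guessing phase is taken, the states visited outside the verifier and the cells rewritten there do not depend on the letters chosen. The choices for different cells are independent. So the configurations reachable at a given time along the forging branch form a box. The same holds along the waiting branch up to time $t_0$. These boxes are computable in polynomial time.

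For each of the constantly many maps $h$, including $\cd$, we can test position by position whether a box contains some $c'$ such that $h(c')$ extends $\beta$. We can also add the requirement that $h(c')^\omega$ has no coded suffix. Indeed, this is a regular property of $c'$, so the test is a reachability problem in the product of the box with a fixed finite automaton. We thus handle all patterns of type (B), and all patterns of type (A) that come from the boxes.

Only the case $c=c_{u,m}$ has further patterns. The pattern of type (C) exists iff $t-1\ge t_0+T(m)$ and $(u,1^m)\in\Ext(R)$, which we ask the oracle. There remain, for $t>t_0$, the patterns $\cd(c')$ where $c'$ is reached in $t-t_0$ steps from some $\msf{init}\,z\#$ with $z\in u\{0,1\}^{m-|u|}$. There are two cases.
\begin{itemize}
\item Assume that $\beta$ is total. Then it determines the only candidate $c'$, and hence the only candidate $z$. We check that $u$ is a prefix of $z$ and simulate the verifier.
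\item Assume that $\beta$ is not total. We show that these patterns can be ignored. Suppose that $\cd(c')$ extends $\beta$, and flip one of its bits outside the domain of $\beta$. The resulting word $y$ still extends $\beta$. The ones of $y^\omega$ do not have density $3/K$, so $y^\omega$ has no coded suffix.

Cut $y$ into $n+1$ blocks of length $K$. Each of the last $n$ blocks is the codeword of a letter of $\Sigma_V\cup\{\#\}$, or is the block with the flipped bit. So they take at most $|\Delta|$ different values. As $t-1\ge t_0$, there is an $i$ such that all configurations in $\msf{idle}\,\Delta^i\,\#\,\Delta^{m-i}$ are reachable from $c$ in $t-1$ steps. Choose $h$ to map $\Delta$ onto the set of those values, and to map $\msf{idle}$ and $\#$ to the blocks of $y$ at their respective positions. Then $y=h(c'')$ for one of these configurations $c''$. So $y$ is a pattern of type (B), and the earlier test has already succeeded.\qedhere
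\end{itemize}
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:universal}}

\begin{proof}[Proof of Lemma~\ref{lem:learn-to-ext}]
The formula $\msf{Done}\,\msf{Done}\,p$ is unsatisfiable. So if $\mathcal P=\emptyset$, it suffices to try the formulae of size at most $\min(B,3)$. Assume now that $\mathcal P\ne\emptyset$. Every formula contains a single proposition $p$. We try each $p$ in turn, and identify the examples with their sequences of truth values for $p$. Throughout, we discard formulae of size greater than $B$. Formulae without steps are tested directly.

Fix a positive example $w$. By item 1 of Lemma~\ref{lem:sync}, the steps of a separating formula form a run from a configuration $c_0$ that is coded in the periodic part of $w$ and is followed by a state. The decoded word has an eventual period of at most $|w|$ letters, and a configuration contains only one state. So there are at most $|w|$ candidates for $c_0$, each of length at most $|w|$. We try each one. Let $n$ be its queue length.

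Since $\mathcal M$ makes at most one choice per round, there are only $O(n)$ runs of length at most $5n$ from $c_0$. We test the corresponding formulae directly, with and without a final $\msf{Emit}_h$ or $\msf{Done}$. Every longer run begins with an \emph{opening}: a run of length $t_1$, with $4n<t_1\le5n$, whose last step reads $\#$. We try each opening, and each number $t\ge1$ of further operators with $t_1+t+1\le B$. Let $c$ be the configuration reached by the opening.

By item 2 of Lemma~\ref{lem:sync}, applying the opening in place turns each example into $0^\omega$ or into a word $0^j\cd(v\,c^\omega)$, with $v$ a suffix of the queue of $c$. We compute these ultimately periodic words in polynomial time. Now apply $t$ more operators in place. By~\eqref{eq:step}, a step that applies to the current configuration preserves this form, with the same $j$ and $|v|$. A step that does not apply turns all examples into $0^\omega$. A final $\msf{Emit}_h$ or $\msf{Done}$ either turns all examples into $0^\omega$, or replaces each codeword where it stands.

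A continuation that turns all examples into $0^\omega$ is not separating. Every other continuation gives a $t$-pattern $y$ of $c$, and every $t$-pattern arises in this way. By~\eqref{eq:inplace}, the verdict is read at position $\ell:=(t_1+t)K$. It is $0$ if the opening turned the example into $0^\omega$, or if $\ell<j$. Otherwise it is
\[
y\bigl[(\ell-j-|v|K)\bmod(n+1)K\bigr],
\]
and this index does not depend on the continuation. So either the labels are unattainable or contradictory, which we detect at once, or they say exactly that $y$ extends a certain partial map $\beta$. Lemma~\ref{lem:pattern} decides whether such a pattern exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Item 1 follows from Lemmas~\ref{lem:ext-to-learn} and~\ref{lem:learn-to-ext}.

For item 2, let $\langle I\rangle$ be a prefix-free encoding of the inputs $I$ of $\Learn(\Lg)$. Encode a candidate formula for $I$ by fixed-length fields: one for the proposition, then $B-1$ for the operators from the inside out, with a special value for ``no operator''. Let $R$ contain all binary words except the words $\langle I\rangle0y$ in which $y$ does not encode a separating candidate for $I$. Then $R\in\msf P$, and $I$ is a positive instance iff $\langle I\rangle0$ extends to a word of $R$ of the appropriate length.

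Conversely, consider $(u,1^m)$ with $|u|\le m$. If $u$ has no prefix $\langle I\rangle0$, then $u1^{m-|u|}\in R$. Otherwise, we check that $m$ is the appropriate length and complete the current field, if any, in each of the polynomially many ways. This fixes the proposition and some innermost operators. We evaluate that sub-formula on all examples of $I$, and use its values as the values of a single new proposition. What remains is an instance of $\Learn(\Lg)$, whose bound is one more than the number of fields left.
\end{proof}

\subsection{Discussion}

\begin{corollary}\label{cor:ladner}
Consider the problems $\Learn(\LTL[O])$, where $O$ is a finite set of unary operators defined by $\LTL$-formulae. The following hold both with one proposition and with arbitrarily many.
\begin{enumerate}
\item One of these problems is polynomial-time Turing equivalent to graph isomorphism, and one to integer factoring.
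\item If $\msf P\ne\msf{NP}$, then one of them is neither in $\msf P$ nor $\msf{NP}$-hard.
\item If $\msf P\ne\msf{NP}$, then it is undecidable, given $O$, whether the problem is in $\msf P$, and also whether it is $\msf{NP}$-hard.
\end{enumerate}
\end{corollary}
\begin{proof}
For item 1, define $R$ as in the previous proof. For graph isomorphism, $I$ is a pair of graphs, and $y$ must list the images of the vertices under an isomorphism. Extending a partial isomorphism is an isomorphism problem for vertex-colored graphs, which reduces to graph isomorphism. For factoring, $I$ is an integer, and $y$ must be its sorted list of prime factors, padded to a fixed length. This list is unique, and it can be found bit by bit with an oracle for $\Ext(R)$. In both cases, we apply Theorem~\ref{thm:universal}.

The same recipe, applied to satisfying valuations, gives $R_0\in\msf P$ with $\Ext(R_0)$ $\msf{NP}$-complete. Write an instance $(u,1^m)$ as the word $u\Box^{m-|u|}$ of length $m$. Ladner's construction~\cite{Ladner} gives a set $H$ of lengths, with $m\in H$ decidable in time polynomial in $m$, such that the restriction of $\Ext(R_0)$ to the lengths in $H$ is neither in $\msf P$ nor $\msf{NP}$-hard under Turing reductions. This restriction is $\Ext(\{z\in R_0\mid|z|\in H\})$, which proves item 2.

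For a Turing machine $Z$, let $R_Z:=\{z\in R_0\mid Z\text{ halts on the empty input within }|z|\text{ steps}\}$. If $Z$ halts, then $\Ext(R_Z)$ differs from $\Ext(R_0)$ on finitely many inputs, so learning with $O_{R_Z}$ is $\msf{NP}$-complete. If it does not, then $\Ext(R_Z)$ is empty, so learning is in $\msf P$. As $O_{R_Z}$ is computable from $Z$, item 3 follows.
\end{proof}

\section{Conclusion}

One invariant, the width, determines for every set of operators whether learning is fixed-parameter tractable, assuming $\msf{FPT}\ne\msf{W[1]}$. On examples of bounded size, it also separates $\msf P$ from $\msf{NP}$-complete. Without that bound, the alternative between $\msf P$ and $\msf{NP}$-complete found for the classical operators fails inside $\LTL$ itself, unless $\msf P=\msf{NP}$.

Three questions remain. We do not know whether finiteness of the width of $\LTL[O]$ or $\CTL[O]$ is decidable. The proof of Theorem~\ref{thm:param} uses that size counts distinct sub-formulae, and the boundary may differ if size counts the nodes of the syntax tree. Finally, Theorem~\ref{thm:universal} relies on the examples being words. It is conceivable that the logics $\CTL[O]$, which offer both path quantifiers for every operator, do admit a classical dichotomy.

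\begin{thebibliography}{99}
\small
\bibitem{ABSS} S.~Arora, L.~Babai, J.~Stern, Z.~Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. Syst. Sci.} 54(2):317--331, 1997.
\bibitem{AKL} V.~Arvind, J.~K\"obler, W.~Lindner. Parameterized learnability of juntas. \emph{Theor. Comput. Sci.} 410, 2009.
\bibitem{BGLR} M.~Bellare, S.~Goldwasser, C.~Lund, A.~Russell. Efficient probabilistically checkable proofs and applications to approximation. \emph{STOC}, 1993.
\bibitem{BG} M.~Bodirsky, M.~Grohe. Non-dichotomies in constraint satisfaction complexity. \emph{ICALP}, 2008.
\bibitem{BN} B.~Bordais, D.~Neider. A framework for computing upper bounds in passive learning settings. arXiv:2504.03517, 2025.
\bibitem{BNR23} B.~Bordais, D.~Neider, R.~Roy. Learning temporal properties is NP-hard. arXiv:2312.11403, 2023.
\bibitem{BNR25} B.~Bordais, D.~Neider, R.~Roy. The complexity of learning LTL, CTL and ATL formulas. \emph{STACS}, 2025. Long version: arXiv:2408.04486.
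\bibitem{tenCate} B.~ten Cate. Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961, 2026.
\bibitem{CE} E.~M.~Clarke, E.~A.~Emerson. Design and synthesis of synchronization skeletons using branching-time temporal logic. \emph{Logics of Programs}, 1981.
\bibitem{CKZN} J.~Corazza, D.~Kaminskyi, M.~Zimmermann, D.~Neider. A meta framework for passive learning. arXiv:2612.18617, 2026.
\bibitem{Dalmau} V.~Dalmau. Boolean formulas are hard to learn for most gate bases. \emph{ALT}, 1999.
\bibitem{DF} R.~G.~Downey, M.~R.~Fellows. \emph{Fundamentals of Parameterized Complexity}. Springer, 2013.
\bibitem{FL} N.~Fijalkow, G.~Lagarde. The complexity of learning linear temporal formulas from examples. \emph{ICGI}, 2021.
\bibitem{GPSS} D.~Gabbay, A.~Pnueli, S.~Shelah, J.~Stavi. On the temporal analysis of fairness. \emph{POPL}, 1980.
\bibitem{Grohe} M.~Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. \emph{J. ACM} 54(1), 2007.
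\bibitem{KK} K.~A.~Kearnes, E.~W.~Kiss. Finite algebras of finite complexity. \emph{Discrete Math.} 207:89--135, 1999.
\bibitem{Ladner} R.~E.~Ladner. On the structure of polynomial time reducibility. \emph{J. ACM} 22(1):155--171, 1975.
\bibitem{MFL} C.~Mascle, N.~Fijalkow, G.~Lagarde. Learning temporal formulas from examples is hard. arXiv:2312.16336.
\bibitem{NG} D.~Neider, I.~Gavran. Learning linear temporal properties. \emph{FMCAD}, 2018.
\bibitem{Nisan} N.~Nisan. CREW PRAMs and decision trees. \emph{SIAM J. Comput.} 20(6):999--1007, 1991.
\bibitem{Pnueli} A.~Pnueli. The temporal logic of programs. \emph{FOCS}, 1977.
\bibitem{Simon} H.-U.~Simon. A tight $\Omega(\log\log n)$-bound on the time for parallel RAM's to compute nondegenerated Boolean functions. \emph{FCT}, 1983.
\end{thebibliography}
\end{document}
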